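# Reusing half of the dimensions accelerates a random subspace derivative-free method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random subspace derivative-free methods often replace only part of their subspace in each iteration. The other directions are kept to save function evaluations. This paper asks whether they can also change how the convergence rate depends on the condition number $\kappa$. We consider a strongly convex quadratic on $\mathbb R^n$, determined quadratic models in $p$-dimensional subspaces, and one fresh direction per iteration. The discarded direction is Gaussian, with the model Hessian as its covariance. The method has no momentum term and uses no spectral bounds. We show that it has a sharp threshold at $p=n/2$. For fixed $n$ and up to logarithmic factors, the worst-case number of iterations per digit of accuracy is $\kappa$ if $p<n/2$, and $\sqrt\kappa$ if $n/2\le p<n$. Above the threshold, the $2p-n$ smallest eigenvalues enter our bound only logarithmically. In contrast, uniformly distributed subspaces need order $\kappa$ iterations for every $p\le n-3$.

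## 1 Introduction

Model-based derivative-free optimization (DFO) methods minimize a function through interpolation models built from its values [9]. A determined quadratic model in $\mathbb R^n$ has $(n+1)(n+2)/2$ coefficients, so these methods become expensive as $n$ grows. One remedy is to build each model in a random subspace [3]. There are now first- and second-order complexity results for this approach [4, 5].

The algorithm QARSTA of Chen, Hare and Wiebe [6] builds determined quadratic models in $p$-dimensional subspaces. As in [3], it may replace as few as $p_{\rm rand}<p$ directions per iteration. The directions to be removed are chosen to keep the smallest singular value of the direction matrix large, and better removal strategies are left for future work. In the analysis of [6], the probabilistic guarantee comes from the fresh directions, and the reused directions are shown not to spoil it. We ask a different question. *Can the reused directions improve the dependence of the rate on the condition number, and how many of them does this take?*

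With fresh subspaces, exact minimization of a quadratic is the sketch-and-project method [14]. Increasing $p$ then reduces the effect of the largest eigenvalues [11], but in general the rate remains proportional to the smallest one. Square-root rates can be obtained by adding momentum [19, 20] or, for gradient descent, by drawing step sizes from a distribution fitted to the spectral interval [1, 15]. Several papers give a subspace method some memory. The method of [13] keeps a separately computed vector that is correlated with the gradient, the method of [7] can keep an axis of an ellipsoidal trust region, and [16] studies which memories accelerate subspace methods that use full gradients. Closest to our setting are randomized projection methods that remember their last few steps [21, 22]. To our knowledge, the published analyses of these methods do not improve the worst-case exponent of $\kappa$ when the memory is truncated.

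This paper answers the question for $p_{\rm rand}=1$ and a removal rule that a quadratic model makes available: discard a Gaussian direction whose covariance is the model Hessian. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of the Hessian of the objective, and define

$$
\ell=\min\{p,n-p\},\qquad 
\Lambda=\frac{\lambda_n}{\lambda_{\min\{2p,n\}}}\prod_{j=1}^{\ell}\sqrt{\frac{\lambda_{2j}}{\lambda_{2j-1}}}. \tag{1}
$$

We prove that, for every spectrum, the expected error decays at rate at least $\Lambda$, up to logarithmic factors (Theorem 2). If $2p\ge n$, then

$$
\Lambda\ge\sqrt{\lambda_{2(n-p)}/\lambda_1}\ge\kappa^{-1/2}.
$$

Both the exponent $1/2$ and the threshold $2p\ge n$ are sharp for this method (Theorem 4). No such acceleration occurs when each subspace is uniformly distributed and $p\le n-3$ (Theorem 5).

We treat quadratic objectives in exact arithmetic, without a trust region. The results describe what reuse does to a subspace method. They are not new oracle complexity bounds, since one full-space model determines a quadratic. The constant and the power of the logarithm in Theorem 2 grow quickly with $n$. For this reason, Theorem 3 gives a second, unaccelerated bound above the threshold, with explicit polynomial dependence on $n$.

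Section 2 states the algorithm and studies its subspaces. Section 3 contains the convergence analysis, Section 4 gives the worst-case examples, and Section 5 concludes.

### 1.1 Notation and background definitions

The objective is

$$f(x)=f^*+\tfrac12(x-x^*)^\top H(x-x^*).$$

Our algorithm commutes with orthogonal changes of variables, so we take $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Throughout, $2\le p\le n-1$ and

$$
r=p-1,\qquad c=n-p,\qquad \kappa=\frac{\lambda_1}{\lambda_n},\qquad L=\ln(e\kappa),\qquad \theta_j=\sqrt{\frac{\lambda_{2j}}{\lambda_{2j-1}}}.
$$

The letter $C$ denotes a constant that depends only on $n$ and may change from line to line. We write $\|x\|_H^2=x^\top Hx$, and $|K|$ is the volume of a set $K$. For a subspace $W$ with orthonormal basis $Q$, we set $P_W=QQ^\top$ and $H_W=Q^\top HQ$. Densities of subspaces, and of nested pairs of subspaces, are taken with respect to the uniform (rotation-invariant) distribution.

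We use the matrix angular central Gaussian distribution.

**Lemma 1** (Chikuse [8]). *Let $B\in\mathbb R^{a\times a}$ be positive definite, and let $W_0$ be a uniform $b$-dimensional subspace of $\mathbb R^a$. Then $W=B^{-1/2}W_0$ has density $\det(B)^{b/2}\det(B_W)^{-a/2}$.*

We also use the following facts about a standard Gaussian matrix $G\in\mathbb R^{a\times b}$ with $a\ge b$ [10, 18].

1. The span $W$ of the columns of $G$ is uniform and independent of $G^\top G$. If $b<a$ and $\|v\|=1$, then $\|P_Wv\|^2\sim\operatorname{Beta}(b/2,(a-b)/2)$.
2. The determinant of $G^\top G$ is a product of independent $\chi^2$ variables with $a,\dots,a-b+1$ degrees of freedom.
3. If $a\ge b+2$, then $\mathbb E(G^\top G)^{-1}=I_b/(a-b-1)$.
4. We have $\sqrt a-\sqrt b\le\mathbb E\sigma_{\min}(G)\le\mathbb E\sigma_{\max}(G)\le\sqrt a+\sqrt b$.

Finally, let $\Phi$ be a function of independent variables, and let $\mathbb E_j$ integrate out the $j$-th variable. The Efron–Stein inequality states that $\operatorname{Var}\Phi\le\sum_j\mathbb E(\Phi-\mathbb E_j\Phi)^2$ [2, Theorem 3.1].

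## 2 A random subspace algorithm with Hessian-based removal

This section introduces the algorithm and identifies the stationary distribution of its subspaces. We then show how quickly the subspaces mix and how well they cover $\mathbb R^n$.

### 2.1 Complete algorithm

For a quadratic objective, the determined model of [6] at $x_k$ with orthonormal basis $Q_k$ is exact. That is, $\widehat m_k(\widehat s)=f(x_k+Q_k\widehat s)$, and so $\nabla^2\widehat m_k=Q_k^\top HQ_k$. We therefore omit the trust region and the criticality test.

> **Algorithm 1.** Given $x_0$, draw a uniform $r$-dimensional subspace $U_0$. For $k=0,1,\dots$:
>
> 1. Draw $a_k\sim\mathcal N(0,I_n)$. Let $Q_k$ be an orthonormal basis of $V_k=U_k+\operatorname{span}(a_k)$.
> 2. Construct $\widehat m_k$, compute its minimizer $\widehat s_k$, and set $x_{k+1}=x_k+Q_k\widehat s_k$.
> 3. Draw $z_k\sim\mathcal N(0,\nabla^2\widehat m_k)$, and keep $U_{k+1}=\{Q_kd:d^\top z_k=0\}$.

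Step 1 is the direction generation of QARSTA with $p_{\rm rand}=1$, and Step 3 replaces its removal procedure. The restriction of $f$ to $x_{k+1}+U_{k+1}$ is known from $\widehat m_k$. Hence each model after the first needs only $p+1$ new function values.

For the analysis, define

$$
y_k=H^{1/2}(x_k-x^*),\qquad T_k=(H^{1/2}V_k)^\perp,\qquad M_k=(H^{1/2}U_k)^\perp .
$$

Then $f(x_k)-f^*=\frac12\|y_k\|^2$, $\dim T_k=c$ and $\dim M_k=c+1$. We may write $z_k=Q_k^\top H^{1/2}a_k'$ with an independent $a_k'\sim\mathcal N(0,I_n)$. Algorithm 1 becomes

$$
T_k=M_k\cap(H^{1/2}a_k)^\perp,\qquad y_{k+1}=P_{T_k}y_k,\qquad M_{k+1}=T_k+\operatorname{span}(a_k'). \tag{2}
$$

### 2.2 Subspace distribution

**Definition 1.** For $1\le b\le n-2$, let $\pi_b$ be the distribution of pairs $S\subset W$, with $\dim S=b$ and $\dim W=b+1$, whose density is proportional to $\det(H_S)^{-(b+1)/2}$.

The next lemma shows that the subspaces in (2) form a two-block Gibbs sampler for $\pi_c$.

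**Lemma 2.** *Let $(S,W)\sim\pi_b$, and let $a\sim\mathcal N(0,I_n)$ be independent of this pair.*

1. *Given $S$, the subspace $W$ is distributed as $S+\operatorname{span}(a)$. Given $W$, the subspace $S$ is distributed as $W\cap(H^{1/2}a)^\perp$.*
2. *The density of $W$ is proportional to $\det(H_W)^{-b/2}$.*
3. *If $(U,V)\sim\pi_r$, then $(T,M)=((H^{1/2}V)^\perp,(H^{1/2}U)^\perp)$ has distribution $\pi_c$.*

*Proof.* The density of $\pi_b$ does not involve $W$, which gives the first conditional distribution. In orthonormal coordinates on $W$, the projection of $H^{1/2}a$ is distributed as $H_W^{1/2}\xi$ with $\xi$ standard Gaussian. The hyperplane orthogonal to it is $H_W^{-1/2}(\xi^\perp)$. By Lemma 1, this hyperplane has density $\det(H_W)^{b/2}\det(H_S)^{-(b+1)/2}$. This proves parts 1 and 2.

For part 3, notice that $T=H^{-1/2}V^\perp$, so

$$\det H_T=1/\det\big((H^{-1})_{V^\perp}\big)=\det H/\det H_V.$$

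If $V$ were uniform, Lemma 1 would give $T$ a density proportional to $\det(H_T)^{-n/2}$. Weighting by $\det(H_V)^{-r/2}$ changes the exponent to $-(n-r)/2=-(c+1)/2$. By part 1 and the computation leading to (2), $M$ is uniform among the subspaces of dimension $c+1$ that contain $T$. ∎

For $0\le 2j<n$, let $\nu_j$ be the distribution on the unit ball of $\mathbb R^n$ with Lebesgue density $\|x\|_H^{-2j}/Z_j$. The following lemma replaces $\pi_b$ by a product measure, with a loss that does not depend on $H$.

**Lemma 3.** *Suppose $2b<n$. Let $X_j\sim\nu_j$, $j=0,\dots,b$, be independent. Let $\widetilde\pi_b$ be the distribution of $(\operatorname{span}(X_1,\dots,X_b),\operatorname{span}(X_0,\dots,X_b))$. Then $C^{-1}\pi_b\le\widetilde\pi_b\le C\pi_b$.*

*Proof.* Since $\nu_0$ is rotation-invariant, the two measures have the same conditional distribution of $W$ given $S$. We compare the distributions of $S$. For a function $F\ge0$ of $b$-dimensional subspaces, define

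$$
J(F)=\int_{\mathbb R^{n\times b}}F(\operatorname{span}X)\,e^{-\|X\|_F^2}\det(X^\top HX)^{-(b+1)/2}\,dX .
$$

We have $\det(X^\top HX)=\det(H_{\operatorname{span}X})\det(X^\top X)$. Fact 2 and $n-b+1>b+1$ give $J(1)<\infty$. Fact 1 then gives $J(F)/J(1)=\mathbb E_{\pi_b}F(S)$.

For positive definite $B\in\mathbb R^{b\times b}$, the quantity $\det(B)^{-(b+1)/2}$ is a constant multiple of $\int_{A\succ0}e^{-\operatorname{tr}(AB)}dA$. Under $A=O\operatorname{diag}(\alpha)O^\top$, the measure $dA$ is a constant multiple of $|\Delta(\alpha)|\,d\alpha\,dO$, where $\Delta$ is the Vandermonde determinant and $dO$ is Haar measure [18]. We apply this with $B=X^\top HX$ and absorb $O$ into $X=[X_1\cdots X_b]$. Thus $J(F)$ is a constant multiple of

$$
\int F(\operatorname{span}X)\,e^{-\|X\|_F^2}\,g\big(\|X_1\|_H^2,\dots,\|X_b\|_H^2\big)\,dX,
$$

where

$$
g(\rho)=\int_{\mathbb R_+^b}|\Delta(\alpha)|e^{-\sum_j\alpha_j\rho_j}d\alpha
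=\int_{\mathbb R_+^b}\Big|\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{j=1}^b\rho_{\sigma(j)}^{-j}\beta_{\sigma(j)}^{j-1}\Big|e^{-\sum_j\beta_j}d\beta
$$

and $\sigma$ runs over the permutations of $\{1,\dots,b\}$.

The last integral is a norm of a polynomial in $\beta$ of bounded degree, and different permutations give different monomials. By equivalence of norms, $g(\rho)$ is within a factor $C$ of $\sum_\sigma\prod_j\rho_{\sigma(j)}^{-j}$. Permuting the columns does not change their span. Hence $J(F)$ is within a factor $C$ of

$$
\int F(\operatorname{span}X)\prod_{j=1}^b e^{-\|X_j\|^2}\|X_j\|_H^{-2j}\,dX .
$$

Under the normalized $j$-th factor, the line through $X_j$ has the same distribution as under $\nu_j$. Dividing by the case $F=1$ completes the proof. ∎

### 2.3 Subspace mixing

In this subsection, we prove a Poincaré inequality for $\pi_b$. We first compare $\nu_j$ with uniform distributions on the boxes

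$$
K(h)=\big\{x:|x_i|\le\min\{1,\sqrt{h/\lambda_i}\},\ i=1,\dots,n\big\}.
$$

Let $\mathcal H=\{2^i\lambda_n:i=-1,0,\dots,\lceil\log_2\kappa\rceil\}$. This set has at most $CL$ elements.

**Lemma 4.** *Suppose $0\le2j<n$, and suppose $F(x)\ge0$ depends only on $\operatorname{span}(x)$. Then*

$$
Z_j\,\mathbb E_{\nu_j}F\le C\sum_{h\in\mathcal H}h^{-j}\int_{K(h)}F, \tag{3}
$$

$$
h^{-j}\int_{2K(h)}F\le CZ_j\,\mathbb E_{\nu_j}F\qquad\text{for all }h>0. \tag{4}
$$

*Moreover, whenever the eigenvalue indices lie in $\{1,\dots,n\}$,*

$$
\frac{Z_j\lambda_{2j}^j}{|K(\lambda_{2j})|}\le CL,\qquad
\frac{Z_j\lambda_{2j+2}^j}{|K(\lambda_{2j+2})|}\le \frac{CL}{\theta_{j+1}}. \tag{5}
$$

*Proof.* The integral of $F(x)\|x\|_H^{-2j}$ over the ball of radius $t$ is proportional to $t^{n-2j}$. So at least half of the integral over the unit ball comes from $1/2\le\|x\|\le1$. Each such $x$ satisfies $h/2\le\|x\|_H^2\le h$ for some $h\in\mathcal H$, and then $x\in K(h)$. This gives (3). On $2K(h)$ we have $\|x\|\le2\sqrt n$ and $\|x\|_H^2\le4nh$, which gives (4).

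Let $w_j=(\lambda_1\cdots\lambda_{2j})^{-1/2}$, with $w_0=1$. Then $|K(h)|\le2^nh^jw_j$ for all $h$, so (3) with $F=1$ gives $Z_j\le CLw_j$. Finally,

$$|K(\lambda_{2j})|=2^n\lambda_{2j}^jw_j,\qquad |K(\lambda_{2j+2})|=2^n\lambda_{2j+2}^jw_j\theta_{j+1},$$

which gives (5). ∎

The next lemma is the source of the square root. Its proof is a continuous version of the method of canonical paths [12]. The paths rescale the first $2j$ coordinates, for which the change of volume cancels the change in the weight $h^{-j}$.

**Lemma 5.** *Suppose $2\le 2j<n$, and let $x\sim\nu_j$ and $y\sim\nu_{j-1}$ be independent. Suppose $\psi(x)$ and $\chi(x,y)$ are square-integrable and depend only on $\operatorname{span}(x)$ and $\operatorname{span}(x,y)$, respectively. Then*

$$
\operatorname{Var}\psi(x)\le CL^4\theta_j^{-1}\,\mathbb E\big(\psi(x)-\chi(x,y)\big)^2 .
$$

*Proof.* Denote the last expectation by $\mathcal E$, and let $\lambda=\lambda_{2j}$. Fix $h\in\mathcal H$. Let $\xi$ and $\zeta$ be independent and uniform on $K(h)$ and $K(\lambda)$, respectively. Set

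$$
A_h=\frac{h^j\lambda^{j-1}}{|K(h)|\,|K(\lambda)|},\qquad \delta_h^2=A_hZ_jZ_{j-1}\mathcal E .
$$

Call a random pair $(u,v)$ *admissible* if, for some $h_1,h_2>0$, it lies in $2K(h_1)\times2K(h_2)$ and has Lebesgue density at most $A_hh_1^{-j}h_2^{1-j}$. Applying (4) in each variable shows that every admissible pair satisfies

$$
\|\psi(u)-\chi(u,v)\|_{L^2}\le C\delta_h. \tag{6}
$$

We claim that

$$
\|\psi(\xi)-\psi(\zeta)\|_{L^2}\le CL\delta_h. \tag{7}
$$

**Case I:** Suppose $h\ge\lambda$. The pairs $(\xi,\zeta)$ and $(\zeta,\xi)$ have density at most $A_hh^{-j}\lambda^{1-j}$, which is at most $A_h\lambda^{-j}h^{1-j}$. So both pairs are admissible. They span the same plane, and (7) follows from (6).

**Case II:** Suppose $h<\lambda$. For $t\in[h,\lambda]$, obtain $\xi_t$ from $\xi$ by multiplying its first $2j$ coordinates by $\sqrt{t/h}$. Then $\xi_t\in K(t)$, and $(\xi_t,\zeta)$ has density at most $A_ht^{-j}\lambda^{1-j}$.

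Let $t\le t'\le\min\{4t,\lambda\}$, and define

$$
\eta=\sqrt{t/\lambda},\qquad z=\xi_t+\eta\zeta,\qquad \zeta'=\zeta+(\xi_t-\xi_{t'})/\eta .
$$

Then $z=\xi_{t'}+\eta\zeta'$. Since $\eta K(\lambda)\subset K(t)$, we have $z\in2K(t)\subset 2K(t')$. The $i$-th coordinate of $\xi_t-\xi_{t'}$ is zero for $i>2j$, and has magnitude at most $\sqrt{t/\lambda_i}$ for $i\le2j$. Hence $\zeta'\in2K(\lambda)$.

The three maps

$$
(\xi_t,\zeta)\mapsto(z,\zeta),\qquad (\xi_{t'},\zeta)\mapsto(\xi_{t'},\zeta'),\qquad(\xi_{t'},\zeta')\mapsto(z,\zeta')
$$

are shears, so they preserve volume. Therefore the four pairs $(\xi_t,\zeta)$, $(z,\zeta)$, $(z,\zeta')$ and $(\xi_{t'},\zeta')$ are admissible. The first two span the same plane, and so do the last two. Four applications of (6) give

$$\|\psi(\xi_t)-\psi(\xi_{t'})\|_{L^2}\le C\delta_h.$$

At most $CL$ such steps lead from $\xi_h=\xi$ to $\xi_\lambda$. The pairs $(\xi_\lambda,\zeta)$ and $(\zeta,\xi_\lambda)$ are both admissible, with $h_1=h_2=\lambda$. This proves (7).

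Now let $\bar\psi=\mathbb E\psi(\zeta)$, which does not depend on $h$. By independence and (7), we have $\mathbb E(\psi(\xi)-\bar\psi)^2\le CL^2\delta_h^2$. Applying (3) to $(\psi-\bar\psi)^2$, we obtain

$$
\operatorname{Var}\psi(x)\le \frac{CL^2}{Z_j}\sum_{h\in\mathcal H}h^{-j}|K(h)|\delta_h^2
\le CL^3\,\frac{Z_{j-1}\lambda^{j-1}}{|K(\lambda)|}\,\mathcal E .
$$

The second inequality in (5), with $j-1$ in place of $j$, completes the proof. ∎

We now pass this estimate along the vectors $X_0,\dots,X_b$ of Lemma 3.

**Theorem 1.** *Suppose $2b<n$ and $(S,W)\sim\pi_b$. Then every square-integrable $\phi(S)$ satisfies*

$$
\operatorname{Var}\phi(S)\le \frac{CL^{4b}}{\theta_1\cdots\theta_b}\;\mathbb E\operatorname{Var}\big(\phi(S)\mid W\big).
$$

*The same inequality holds with the roles of $S$ and $W$ exchanged.*

*Proof.* Let $\chi(W)=\mathbb E[\phi(S)\mid W]$ and $\mathcal E=\mathbb E(\phi(S)-\chi(W))^2$. With $X_0,\dots,X_b$ as in Lemma 3, define

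$$
\Phi=\phi(\operatorname{span}(X_1,\dots,X_b)),\qquad \Phi_0=\chi(\operatorname{span}(X_0,\dots,X_b)),\qquad D_j=\mathbb E(\Phi-\mathbb E_j\Phi)^2 .
$$

Lemma 3 gives $\mathbb E(\Phi-\Phi_0)^2\le C\mathcal E$ and $\operatorname{Var}\phi(S)\le C\operatorname{Var}\Phi$.

Fix $X_2,\dots,X_b$. Then $\Phi$ depends only on $\operatorname{span}(X_1)$, and $\Phi_0$ depends only on $\operatorname{span}(X_0,X_1)$. Applying Lemma 5 and averaging over the fixed vectors, we get $D_1\le CL^4\theta_1^{-1}\mathcal E$.

For $j\ge2$, fix all vectors except $X_{j-1}$ and $X_j$. Then $\mathbb E_{j-1}\Phi$ depends only on $\operatorname{span}(X_j)$, and $\Phi$ depends only on $\operatorname{span}(X_{j-1},X_j)$. Lemma 5 gives

$$
\mathbb E(\mathbb E_{j-1}\Phi-\mathbb E_j\mathbb E_{j-1}\Phi)^2\le CL^4\theta_j^{-1}D_{j-1}.
$$

Since $\mathbb E_j\Phi$ is the best approximation of $\Phi$ that does not involve $X_j$,

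$$
D_j\le\mathbb E(\Phi-\mathbb E_j\mathbb E_{j-1}\Phi)^2
=D_{j-1}+\mathbb E(\mathbb E_{j-1}\Phi-\mathbb E_j\mathbb E_{j-1}\Phi)^2\le CL^4\theta_j^{-1}D_{j-1}.
$$

The Efron–Stein inequality $\operatorname{Var}\Phi\le D_1+\dots+D_b$ proves the first statement.

An inequality of this form with constant $B$ says that $\mathbb E[\,\cdot\mid W]$ has squared norm at most $1-1/B$ on centred functions of $S$. Its adjoint is $\mathbb E[\,\cdot\mid S]$ on centred functions of $W$, which has the same norm (compare [17]). This gives the second statement. ∎

### 2.4 Subspace quality

Mixing alone is not enough, because the error does not decrease along a vector that stays in $T_k$. The following lemma plays the role that well-alignedness plays in [6].

**Lemma 6.** *Let $(T,M)\sim\pi_c$ and $\tau=\lambda_{\min}(I_n-\mathbb EP_T)$. Then*

$$
\tau\ge\frac1{CL^c}\quad\text{if }2p>n,\qquad\qquad \tau\ge\frac{\theta_p}{CL}\,\frac{\lambda_n}{\lambda_{2p}}\quad\text{if }2p\le n .
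$$

*Proof.* The distribution $\pi_c$ is invariant under sign changes of the coordinates, so $\mathbb EP_T$ is diagonal. Thus $\tau=\min_i\mathbb E\operatorname{dist}(e_i,T)^2$. Fix $i$.

**Case I:** Suppose $2p>n$, so that $2c<n$. Let $\xi_j$, $j=1,\dots,c$, be independent and uniform on $K(\lambda_{2j})$. Lemma 3, (4) and the first inequality in (5) give

$$
\mathbb E\operatorname{dist}(e_i,T)^2\ge\frac1{CL^c}\,\mathbb E\operatorname{dist}\big(e_i,\operatorname{span}(\xi_1,\dots,\xi_c)\big)^2 .
$$

Choose $i_j\in\{2j,2j+1\}\setminus\{i\}$, and let $D$ be the minor of $[\xi_1\cdots\xi_c]$ in rows $i_1,\dots,i_c$. The last distance is the ratio of the volumes spanned by $e_i,\xi_1,\dots,\xi_c$ and by $\xi_1,\dots,\xi_c$. By the Cauchy–Binet formula and Hadamard's inequality, it is at least $|D|/n^{c/2}$.

The entries of the minor are independent and centred, so the terms in the expansion of $D$ are orthogonal. Its diagonal entries are uniform on $[-1,1]$. Hence $\mathbb ED^2\ge3^{-c}$, which gives the first bound.

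**Case II:** Suppose $2p\le n$, so that $2r<n$. Represent $(T,M)$ by $(U,V)\sim\pi_r$ as in Lemma 2. Since $T^\perp=H^{1/2}V$, every nonzero $x\in V$ satisfies $\operatorname{dist}(e_i,T)^2\ge\lambda_ix_i^2/\|x\|_H^2$.

We apply Lemma 3 with $b=r$ and take $x=X_r$. Let $\xi$ be uniform on $K(\lambda_{2p})$. Then (4) and the second inequality in (5) give

$$
\mathbb E\operatorname{dist}(e_i,T)^2\ge\frac{\theta_p}{CL}\,\mathbb E\frac{\lambda_i(e_i^\top\xi)^2}{\|\xi\|_H^2}\ge\frac{\theta_p}{CL}\,\frac{\min\{\lambda_i,\lambda_{2p}\}}{3n\lambda_{2p}} ,
$$

which gives the second bound. ∎

## 3 Convergence analysis

We measure the performance of Algorithm 1 by

$$
\varepsilon_k(H)=\max_{x_0\ne x^*}\frac{\mathbb Ef(x_k)-f^*}{f(x_0)-f^*}.
$$

We begin with an exact formula for its decay rate. Let $(T,M)\sim\pi_c$. Let $\mathcal L$ be the Hilbert space of symmetric matrix functions with $\Psi(T)=P_T\Psi(T)P_T$, under the inner product $\langle\Psi,\Psi'\rangle=\mathbb E\operatorname{tr}(\Psi\Psi')$. Define

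$$
\Gamma(H)=\inf_{0\ne\Psi\in\mathcal L}\frac{\mathbb E\big\|\Psi(T)-\mathbb E[\Psi(T)\mid M]\big\|_F^2}{\mathbb E\|\Psi(T)\|_F^2}. \tag{8}
$$

**Lemma 7.** *For all $k\ge0$, we have $\varepsilon_{k+1}(H)\le c\,\kappa^{cr/2}(1-\Gamma(H))^k$. Moreover,*

$$\lim_{k\to\infty}\varepsilon_k(H)^{1/k}=1-\Gamma(H).$$

*Proof.* Let $T$ and $T'$ be conditionally independent copies given $M$, and set

$$(\mathcal K\Psi)(T)=P_T\,\mathbb E[\Psi(T')\mid T]\,P_T.$$

Then $\langle\Psi',\mathcal K\Psi\rangle=\mathbb E\operatorname{tr}\big(\mathbb E[\Psi'\mid M]\,\mathbb E[\Psi\mid M]\big)$. So $\mathcal K$ is self-adjoint and positive semidefinite on $\mathcal L$, with norm $1-\Gamma(H)$.

Let $\Pi(T)=P_T$. By (2) and Lemma 2,

$$
\mathbb E\big[\|y_{k+1}\|^2\mid T_0\big]=y_0^\top(\mathcal K^k\Pi)(T_0)\,y_0 .
$$

Since $V_0$ is uniform, the density of $T_0$ relative to the distribution of $T$ is proportional to $\det(H_T)^{-r/2}$. It therefore lies between $\kappa^{-cr/2}$ and $\kappa^{cr/2}$. Comparing the largest eigenvalue of $\mathbb E(\mathcal K^k\Pi)(T_0)$ with its trace, we obtain

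$$
n^{-1}\kappa^{-cr/2}\langle\Pi,\mathcal K^k\Pi\rangle\le\varepsilon_{k+1}(H)\le\kappa^{cr/2}\langle\Pi,\mathcal K^k\Pi\rangle .
$$

As $\langle\Pi,\Pi\rangle=c$, the first statement follows.

Now take a nonzero $\Psi\in\mathcal L$ with $-\Pi\preceq\Psi\preceq\Pi$. The operator $\mathcal K$ preserves pointwise positive semidefiniteness, so $\langle\Pi-\Psi,\mathcal K^k(\Pi+\Psi)\rangle\ge0$. Together with Jensen's inequality for the spectral measure of $\mathcal K$, this gives

$$
\langle\Pi,\mathcal K^k\Pi\rangle\ge\langle\Psi,\mathcal K^k\Psi\rangle\ge\langle\Psi,\Psi\rangle\left(\frac{\langle\Psi,\mathcal K\Psi\rangle}{\langle\Psi,\Psi\rangle}\right)^k .
$$

Multiples of such $\Psi$ are dense in $\mathcal L$, which proves the second statement. ∎

We can now prove the main result.

**Theorem 2.** *Let $\ell$ and $\Lambda$ be given by (1). For every positive definite $H$,*

$$
\Gamma(H)\ge\frac{\Lambda}{CL^{5\ell}} .
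$$

*Consequently, for $\epsilon\in(0,1)$, we have $\varepsilon_k(H)\le\epsilon$ whenever $k\ge CL^{5\ell}\Lambda^{-1}\ln(e\kappa/\epsilon)$. Moreover, $\Lambda^{-1}\le\kappa$ for all $p$, and*

$$
\Lambda^{-1}\le\sqrt{\lambda_1/\lambda_{2(n-p)}}\le\sqrt\kappa\qquad\text{if }2p\ge n .
$$

*Proof.* Let $\Psi\in\mathcal L$ and $\bar\Psi=\mathbb E\Psi$. Since $\Psi=P_T\Psi$, the Cauchy–Schwarz inequality gives

$$
\|\bar\Psi\|_F^2=\mathbb E\operatorname{tr}\big((P_T\bar\Psi)^\top\Psi\big)\le\sqrt{1-\tau}\,\|\bar\Psi\|_F\,\big(\mathbb E\|\Psi\|_F^2\big)^{1/2},
$$

with $\tau$ as in Lemma 6. Hence $\mathbb E\|\Psi-\bar\Psi\|_F^2\ge\tau\,\mathbb E\|\Psi\|_F^2$.

If $2p>n$, we apply Theorem 1 with $b=c$ to each entry of $\Psi$. If $2p\le n$, we use Lemma 2 to regard $\Psi$ as a function of $V$. Conditioning on $M$ is then conditioning on $U$, and we apply the second statement of Theorem 1 with $b=r$. In both cases,

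$$
\Gamma(H)\ge\frac{\tau\,\theta_1\cdots\theta_b}{CL^{4b}} .
$$

Lemma 6 now gives the bound on $\Gamma(H)$, and Lemma 7 gives the iteration count.

Finally, $\lambda_{2j}\ge\lambda_{2j+1}$ implies $\theta_1\cdots\theta_\ell\ge\sqrt{\lambda_{2\ell}/\lambda_1}$. This gives the bounds on $\Lambda^{-1}$. ∎

**Example 1.** Suppose $2p\ge n$ and $\lambda_{2j-1}\le2\lambda_{2j}$ for all $j\le n-p$. This holds, for instance, when every eigenvalue has even multiplicity. Then $\Lambda\ge2^{-(n-p)/2}$. The iteration count is therefore polynomial in $\ln\kappa$, however widely the pairs of eigenvalues are spread.

The next theorem shows that the insensitivity to small eigenvalues also holds with explicit constants and no logarithms. It rests on the fact that, above the threshold, $M$ is uniformly distributed inside a larger random subspace.

**Theorem 3.** *Let $d$ be an integer with $0\le d\le2p-n-2$. For every positive definite $H$ and every $x_0$, almost surely,*

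$$
\limsup_{k\to\infty}\frac1k\ln\big(f(x_k)-f^*\big)\le-\frac{1}{n-p+1}\left(\frac{2p-n-1-d}{2(n+1)}\right)^2\frac{\lambda_{n-d}}{\lambda_1}.
$$

*Proof.* Let $Y$ be a $p$-dimensional subspace with density proportional to $\det(H_Y)^{-r/2}$, and let $M$ be a uniform $(c+1)$-dimensional subspace of $Y$. We first compute the density of $M$.

Write $Y=M\oplus Y'$, where $Y'$ has dimension $r-c$ in the $r$-dimensional space $M^\perp$. Let $B$ be the Schur complement of $H_M$ in $H$. Then $\det H_Y=\det H_M\det B_{Y'}$. By Lemma 1, the average of $\det(B_{Y'})^{-r/2}$ over uniform $Y'$ is

$$\det(B)^{-(r-c)/2}=(\det H_M/\det H)^{(r-c)/2}.$$

So $M$ has density proportional to $\det(H_M)^{-c/2}$, which is its density under $\pi_c$.

Condition on $Y$. By interlacing, at least $p-d$ eigenvalues of $H_Y$ are at least $\lambda_{n-d}$. In an eigenbasis of $H_Y$, write $M$ as the span of a standard Gaussian matrix $G\in\mathbb R^{p\times(c+1)}$. Let $G_1$ consist of the rows corresponding to the $p-d$ largest eigenvalues. Then

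$$
\sqrt{\lambda_{\min}(H_M)}\,\sigma_{\max}(G)\ge\sqrt{\lambda_{n-d}}\,\sigma_{\min}(G_1).
$$

Facts 1 and 4 and Jensen's inequality give

$$
\mathbb E\lambda_{\min}(H_M)\ge\lambda_{n-d}\left(\frac{\sqrt{p-d}-\sqrt{c+1}}{\sqrt p+\sqrt{c+1}}\right)^2\ge\lambda_{n-d}\left(\frac{2p-n-1-d}{2(n+1)}\right)^2. \tag{9}
$$

For $k\ge1$ we have $y_k\in T_{k-1}\subset M_k$. In orthonormal coordinates on $M_k$, (2) gives $\|y_{k+1}\|^2=(1-\delta_k)\|y_k\|^2$, where

$$
\delta_k=\frac{(y_k^\top H_{M_k}^{1/2}\xi_k)^2}{\|y_k\|^2\,\xi_k^\top H_{M_k}\xi_k}\in[0,1]
$$

and $\xi_k$ is a fresh standard Gaussian vector. We set $\delta_k=1$ if $y_k=0$. Since $\xi_k^\top H_{M_k}\xi_k\le\lambda_1\|\xi_k\|^2$, the mean of $\delta_k$ given the past is at least $\lambda_{\min}(H_{M_k})/((c+1)\lambda_1)$.

By Theorem 1, the stationary version of the chain $(M_k)$ has a spectral gap, so it is ergodic. The distribution of $M_1$ is absolutely continuous with respect to the stationary one. The ergodic theorem and the strong law for bounded martingale differences therefore give

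$$
\liminf_{k\to\infty}\frac1k\sum_{i=1}^k\delta_i\ge\frac{\mathbb E\lambda_{\min}(H_M)}{(c+1)\lambda_1}
$$

almost surely. The result follows from (9) and $\ln(1-\delta)\le-\delta$. ∎

## 4 Worst-case examples

In this section, we show that the threshold is sharp, and we compare Algorithm 1 with other ways of choosing subspaces. We assume $\kappa\ge2$.

### 4.1 Results for Hessian-based removal

Any $\Psi\in\mathcal L$ gives an upper bound on $\Gamma(H)$. The bound remains valid if $\mathbb E[\Psi\mid M]$ in (8) is replaced by any other function of $M$. We write $P_M=P_T+uu^\top$, where $u$ is a unit vector.

The first example has one large eigenvalue.

**Lemma 8.** *If $H=\operatorname{diag}(\kappa,1,\dots,1)$, then $\Gamma(H)\le CL/\sqrt\kappa$.*

*Proof.* Let $t=\|P_Me_1\|^2$ and $w=P_Me_1/\sqrt t$. The matrix $H_M$ has the eigenvalue $\omega=1+(\kappa-1)t$ along $w$, and its other eigenvalues equal $1$. Given $M$, the vector $u$ is proportional to $(\sqrt\omega\,\xi_0,\xi)$ in an eigenbasis, where $(\xi_0,\xi)\in\mathbb R\times\mathbb R^c$ is standard Gaussian.

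We take $\Psi=P_T$ and compare it with $P_M-ww^\top$. This gives

$$
\Gamma(H)\le\mathbb E\|uu^\top-ww^\top\|_F^2\le2\,\mathbb E\min\left\{1,\frac{\|\xi\|^2}{\omega\xi_0^2}\right\}\le C\,\mathbb E\,\omega^{-1/2},
$$

where we used $\mathbb E\min\{1,s^2/\xi_0^2\}\le2s$ for $s\ge0$.

By Lemma 2 and Fact 1, the density of $t$ is proportional to

$$t^{(c-1)/2}(1-t)^{r/2-1}(\omega/\kappa)^{-c/2}.$$

Since $t\le\omega/\kappa\le1$, the normalized density is at most $Ct^{-1/2}(1-t)^{-1/2}$. As $\omega\ge\max\{1,\kappa t\}$, integration gives $\mathbb E\omega^{-1/2}\le CL/\sqrt\kappa$. ∎

The second example has one small eigenvalue.

**Lemma 9.** *If $H=\operatorname{diag}(\kappa,\dots,\kappa,1)$ and $2p<n$, then $\Gamma(H)\le CL/\kappa$. If in addition $2p\le n-2$ and $\kappa\ge2p+1$, then*

$$
\Gamma(H)\le\frac{16}{(\kappa-1)(n-2p-1)} .
$$

*Proof.* Let $\beta=\mathbb E(u^\top e_n)^2$ and $t=1-\|P_Me_n\|^2$. Given $T$, the line through $u$ is uniform in the $p$-dimensional space $T^\perp$. Hence $\mathbb E\|P_Te_n\|^2=1-p\beta$ and $\mathbb Et=r\beta$.

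We take $\Psi=P_Te_ne_n^\top P_T$. Its Frobenius distance from $P_Me_ne_n^\top P_M$ is at most $2|u^\top e_n|$, and $\mathbb E\|\Psi\|_F^2\ge(1-p\beta)^2$. Thus $\Gamma(H)\le16\beta$ if $p\beta\le1/2$. Otherwise, $\Gamma(H)\le1\le2p\beta$.

We have $\det H_M=\kappa^c(1+s)$, where $s=(\kappa-1)t$. By Lemma 2 and Fact 1, the density of $s$ on $(0,\infty)$ is $s^{r/2-1}(1+s)^{-c/2}$ times a nonincreasing function. So $s$ is stochastically smaller than a beta prime variable $s'$ with parameters $r/2$ and $(c-r)/2=(n-2p+1)/2$.

If $2p\le n-2$, then $\mathbb Es'=r/(n-2p-1)$, and so

$$\beta\le\frac1{(\kappa-1)(n-2p-1)}.$$

If $2p=n-1$, then $\mathbb P[s'>z]\le C/z$ for all $z>0$, and so $\beta\le\mathbb E\min\{1,s'/(\kappa-1)\}\le CL/\kappa$. Both statements follow. ∎

Combining these examples with Theorem 2 determines the worst-case exponent for every $p$.

**Theorem 4.** *Let $\Gamma_*(\kappa)$ be the infimum of $\Gamma(H)$ over all $H$ with condition number at most $\kappa$. Then*

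$$
\frac{1}{CL^{5\ell}}\,\kappa^{-\alpha}\le\Gamma_*(\kappa)\le CL\,\kappa^{-\alpha},\qquad\text{where}\quad
\alpha=\begin{cases}1,&2p<n,\\ 1/2,&2p\ge n.\end{cases}
$$

*Proof.* The lower bound is Theorem 2. The upper bound is Lemma 9 if $2p<n$, and Lemma 8 if $2p\ge n$. ∎

### 4.2 Results for uniformly distributed subspaces

One might suspect that the acceleration comes from the size of the subspaces alone. The next theorem rules this out. It covers fresh subspaces ($p_{\rm rand}=p$), removal of the oldest direction, and removal of a uniformly random direction.

**Theorem 5.** *Suppose $p\le n-3$, $H=\operatorname{diag}(\kappa,\dots,\kappa,1)$ and $x_0=x^*+e_n$. Suppose $x_{k+1}$ minimizes $f$ on $x_k+V_k$, where each $V_k$ is a uniform $p$-dimensional subspace. The subspaces may depend on each other in any way. Then*

$$
\mathbb Ef(x_k)-f^*\ge\tfrac14\big(f(x_0)-f^*\big)\qquad\text{for all }k\le\frac{\kappa(n-p-2)}{4p}.
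$$

*Proof.* Let $N_i$ be the orthogonal projection onto $H^{1/2}V_i$. Then $y_0=e_n$ and $y_{i+1}=y_i-N_iy_i$, so $\sum_i\|N_iy_i\|^2\le1$. The Cauchy–Schwarz inequality gives

$$
1-e_n^\top y_k=\sum_{i<k}(N_ie_n)^\top N_iy_i\le\Big(\sum_{i<k}\|N_ie_n\|^2\Big)^{1/2}.
$$

Represent $V_i$ as the span of a standard Gaussian matrix with last row $g^\top$ and remaining rows $G_1$. By Fact 3,

$$
\mathbb E\|N_ie_n\|^2=\mathbb E\,g^\top(\kappa G_1^\top G_1+gg^\top)^{-1}g\le\frac{p}{\kappa(n-p-2)} .
$$

For $k$ in the stated range, we get $\mathbb E\,e_n^\top y_k\ge1/2$. Hence $\mathbb E\|y_k\|^2\ge1/4$. ∎

## 5 Conclusion

Reused directions can do more than save function evaluations. When the model Hessian selects the discarded direction, subspace minimization with one fresh direction per iteration attains a square-root rate on every strongly convex quadratic, up to logarithmic factors, exactly when $p\ge n/2$. Lemmas 3 and 5 explain the location of the threshold. The stationary subspace is comparable to the span of independent vectors, and each of these vectors accounts for two eigenvalues.

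Several questions remain open. We have shown that Theorem 2 is sharp in the worst case, but not that $\Lambda$ is the correct rate for every spectrum. We do not know whether the square-root rate holds with polynomial dependence on $n$. Our results also do not cover $1<p_{\rm rand}<p$ with Hessian-based removal, non-quadratic objectives, or the singular value rule of [6], whose subspaces depend on the iterates.
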